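# Closed Forms for Minimum Bregman Information Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bregman co-clustering rebuilds a data matrix from a few conditional expectations by selecting the matrix of minimum Bregman information. For squared Euclidean distance and I-divergence, this matrix is given by a short formula. We ask whether any other divergence has such a formula, allowing a bounded number of nested conditional expectations and completely arbitrary entrywise functions. We show that (i) unless the constraints reduce to a single block average, no other divergence has one, either for the matrix or for the co-clustering loss; (ii) for multi-way arrays, the only nontrivial closed forms are those of least squares and of I-divergence with decomposable constraints; and (iii) for Itakura-Saito distance and logistic loss on two equally weighted columns, accuracy $\varepsilon$ costs $\Theta(\log\log(1/\varepsilon))$ expectations, so that Newton's method is optimal up to a constant factor. The classification assumes only that the convex function is strictly convex and differentiable.

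## 1. INTRODUCTION

The co-clustering framework of Banerjee et al. [1] has two ingredients: a Bregman divergence, and a set of conditional expectations to be preserved. Together they determine the *minimum Bregman information* (MBI) matrix $\hat Z$, which must be recomputed whenever the clusters change. For squared Euclidean distance and I-divergence, [1] tabulates $\hat Z$ as sums or products of conditional expectations, and its linear running time comes from these tables. For other divergences it turns to numerical optimization and leaves scalability open.

It is easy to see that the same sums and products fail for other divergences. But a different divergence might call for a different formula, involving harmonic means, special functions or several rounds of averaging. This leads to two questions: *(a) which pairs of a divergence and a constraint set admit any closed form at all?* and *(b) when there is none, how many averages does an accurate answer need?*

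We answer the first question completely, for matrices (Theorem 1) and for multi-way arrays (Theorem 3). For the second, we show that every other divergence with an analytic link can force an exact method to take as many averages as are needed to recover all the row weights (Theorem 2). We also determine the order of the cost of approximation for two standard divergences on two columns (Theorem 4).

## 2. MOTIVATION

The difficulty is already present with two columns. Let $Z$ be an $m\times2$ matrix with row weights $p_u$, column weights $(1-q,q)$ and row means $r_u$. Suppose that row and column means are to be preserved, and let $\phi$ be the convex function defining the divergence.

The Lagrange conditions say that $\phi'(\hat z_{u2})-\phi'(\hat z_{u1})$ has the same value $t$ in every row. Hence $\hat z_{u2}=H(t,r_u)$ for a function $H$ determined by $\phi$ and $q$, and $t$ solves

$$\sum_u p_u\,\bigl(H(t,r_u)-z_{u2}\bigr)=0. \tag{2.1}$$

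**Example 1 (I-Divergence)** For $\phi(z)=z\log z$, we get $H(t,r)=re^t/(1-q+qe^t)$. The unknown factors out of the sum, and $\hat Z=E[Z|U]E[Z|V]/E[Z]$, where $U$ and $V$ are the row and column indices.

**Example 2 (Cubic Divergence)** For $\phi(z)=z^3$ on $(0,\infty)$ and $q=1/2$, we get $H(t,r)=r+t/(12r)$. A positive solution therefore satisfies

$$\hat Z=\bar Z+\frac{E[Z|V]-E[Z]}{\bar Z\,E[1/\bar Z]},\qquad \bar Z=E[Z|U].$$

**Example 3 (Itakura-Saito Distance)** For $\phi(z)=-\log z$, $q=1/2$ and $t>0$,

$$H(t,r)=r-t^{-1}+\sqrt{r^2+t^{-2}}.$$

**Example 4 (Logistic Loss)** For $\phi(z)=z\log z+(1-z)\log(1-z)$, $q=1/2$ and $t>0$,

$$H(t,r)=r+c_t-\sqrt{c_t^2-r(1-r)},\qquad c_t=\tfrac12\coth(t/2).$$

Example 2 shows that new nested formulas do occur in special cases. In Examples 1 and 2, the functions $H(t,\cdot)$ span a finite-dimensional space, so a few averages evaluate (2.1) for all $t$ at once. In Examples 3 and 4 they do not. We will show that adaptive averaging cannot overcome this obstruction, and that only two divergences escape it for all column weights.

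## 3. FORMULATION AND ANALYSIS

In this section, we define closed forms, record the known ones, and reduce the remaining cases to a question about (2.1).

### 3.1 Preliminaries

Let $\phi$ be strictly convex and differentiable on an open interval $S$, and let $d_\phi(x,y)=\phi(x)-\phi(y)-(x-y)\phi'(y)$. The inverse link $g=(\phi')^{-1}$ is continuous and strictly increasing on the open interval $\phi'(S)$. We call $\phi$ **quadratic** if $g$ is affine, and **entropic** if $g(a)=z_0+ce^{\lambda a}$. Up to scaling and an affine change of the data, these give squared Euclidean distance and I-divergence.

An *instance* consists of a matrix $Z$ with entries in $S$, a positive product measure for the indices $(U,V)$, and a co-clustering $\hat U=\rho(U)$, $\hat V=\gamma(V)$. A *constraint set* $\mathcal C$ is a nonempty family of subsets of $\{U,\hat U,V,\hat V\}$. These subsets are ordered by the information they carry, and subsets carrying the same information are identified.

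The MBI matrix $\hat Z$ minimizes $E[\phi(Z')]-\phi(E[Z'])$ subject to $E[Z'|C]=E[Z|C]$ for all $C\in\mathcal C$. The *loss* is $E[d_\phi(Z,\hat Z)]$, the co-clustering objective of [1]. An instance is *regular* if $\hat Z$ exists with entries in $S$. We consider only regular instances, so none of our negative results is a boundary effect.

Call a matrix $Y$ *additive* if $\phi'(Y)$ is a sum of functions of the individual $C\in\mathcal C$. We use the following standard facts (see [1]).

**Lemma 1** *If $Y$ is additive and satisfies the constraints, then $Y=\hat Z$. Moreover, for every additive $Y'$,*
$$E[d_\phi(Z,Y')]=E[d_\phi(Z,Y)]+E[d_\phi(Y,Y')].$$

PROOF. For feasible $Z'$ and additive $Y'$, conditioning term by term gives $E[(Z'-Y)\phi'(Y')]=0$. With $Y'=Y$, this yields $E[\phi(Z')]-E[\phi(Y)]=E[d_\phi(Z',Y)]$, so $Y$ is the unique minimizer. The two sides of the stated identity differ by $E[(Z-Y)(\phi'(Y)-\phi'(Y'))]=0$. □

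### 3.2 Closed Forms

**Definition 1** A **formula** is a finite sequence $X_1=Z,X_2,\dots$ in which each later term is either

- $f(X_1,\dots,X_{i-1})$, evaluated entrywise, for an arbitrary function $f$; or
- $E[X_j|C]$, for an earlier term $X_j$ and any $C\subseteq\{U,\hat U,V,\hat V\}$, possibly empty.

Its value is its last term, and its **cost** is the number of expectations. A quantity has a **closed form** if there is an $L$ such that, for each matrix size and co-clustering, some formula of cost at most $L$ gives that quantity on all regular instances.

The functions $f$ need not be continuous or computable. They may depend on the matrix size, and the formula may revisit the raw data. The next lemma collects the known positive cases [1, 8].

**Lemma 2** *The matrix $\hat Z$ and the loss have closed forms if $\mathcal C$ has one maximal member, or if $\phi$ is quadratic or entropic.*

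PROOF. The loss costs one more expectation than $\hat Z$, so it suffices to treat $\hat Z$. With one maximal member $C$, Lemma 1 gives $\hat Z=E[Z|C]$.

In the other cases, we may take $\phi=z^2$ on $\mathbb R$ or $\phi=z\log z$ on $(0,\infty)$, because an interior minimizer remains a minimizer when the domain is enlarged. The projections $E[\cdot|C]$ commute under a product measure. For $\phi=z^2$, this gives $\hat Z=Z-\prod_C(\mathrm{Id}-E[\cdot|C])Z$.

For $\phi=z\log z$, list the maximal members $C_1,\dots,C_s$ so that their row parts become finer and their column parts coarser. Let $B_i$ combine the row part of $C_{i-1}$ with the column part of $C_i$. Then $B_i$ is a function of $C_i$ and also of an earlier member. Given $B_i$, the variable $C_i$ is independent of $(C_1,\dots,C_{i-1})$. Put

$$Y=E[Z|C_1]\prod_{i=2}^s\frac{E[Z|C_i]}{E[Z|B_i]}. \tag{3.2}$$

The $i$th factor has conditional mean 1 given $(C_1,\dots,C_{i-1})$, so it preserves the earlier constraints. The product of the earlier factors has conditional mean $E[Z|B_i]$ given $C_i$, so the $i$th constraint holds too. By induction and Lemma 1, $Y=\hat Z$. □

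### 3.3 A Root Problem

A **kernel** is a continuous function $H(t,r)$ on a nondegenerate compact rectangle $T\times R$ that is strictly increasing in $t$. A **root problem** consists of a kernel and $m$ rows $(r_u,y_u)\in R\times\mathbb R$. Define $h_t\in\mathbb R^m$ by

$$h_t(u)=H(t,r_u)-y_u.$$

The *root* of a probability vector $p$ is the $t$ with $\langle p,h_t\rangle=0$. It is unique when it exists.

A *strategy* knows everything except $p$. It asks for values $\langle p,f\rangle$, choosing each $f\in\mathbb R^m$ as an arbitrary function of the earlier answers. A root problem **defeats $D$ queries** if, for every strategy with $D$ queries, there are two positive probability vectors with the same answers and different roots.

Write $T=[t_-,t_+]$. The **standard problem** of even size $m$ takes $m/2$ equally spaced points $r\in R$, and has the two rows $(r,H(t_-,r))$ and $(r,H(t_+,r))$ for each of them. In this problem every positive $p$ has a root, which depends continuously on $p$.

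To construct the kernel of Section 2, let $0\le q<1$ and put

$$A_t(a)=(1-q)g(a)+qg(a+t),\qquad H_q(t,r)=g\bigl(A_t^{-1}(r)+t\bigr). \tag{3.3}$$

Take $T=[-\tau,\tau]$ with $\phi'(R)+[-2\tau,2\tau]\subset\phi'(S)$. Then $A_t^{-1}(r)$ exists and lies within $\tau$ of $\phi'(r)$, and $H_q$ is jointly continuous in $(q,t,r)$. It is strictly increasing in $t$: if $t$ increased while $a+t$ did not, then $A_t(a)$ would strictly decrease.

**Lemma 3** *Let $0<q<1$ and $\mathcal C=\{\{U\},\{V\}\}$, with each of $\hat U,\hat V$ either constant or equal to its index. Let $Z\in S^{m\times 2}$ have column weights $(1-q,q)$, row means $r_u$ and second column $y_u$. If the corresponding root problem for $H_q$ defeats $2L$ queries, then no formula of cost $L$ gives $\hat Z$ on all regular instances, and none gives the loss.*

PROOF. Entrywise operations and conditioning on $U$ do not involve $p$. Both $E[X|V]$ and $E[X]$ are determined by the two numbers $\langle p,X_{\cdot v}\rangle$. So the value of the formula is determined by the answers to a strategy with $2L$ queries.

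Let $Y^t$ have rows $(g(a_u),g(a_u+t))$, where $a_u=A_t^{-1}(r_u)$. This matrix is additive and has the required row means. By Lemma 1, it equals $\hat Z$ when $t$ is the root. Two vectors $p,p'$ with equal answers and different roots thus have different MBI matrices, although the formula returns the same value for both.

For the loss $\mathcal L$, note that $\bar p=(p+p')/2$ also receives these answers. It has a root $\bar t$ strictly between the other two. Let $\ell(u)=E[d_\phi(Z,Y^{\bar t})|U=u]$. Lemma 1 gives

$$\mathcal L(\bar p)=\tfrac12\langle p,\ell\rangle+\tfrac12\langle p',\ell\rangle>\tfrac12\mathcal L(p)+\tfrac12\mathcal L(p').$$

So the three losses are not all equal. □

## 4. THE CLASSIFICATION

### 4.1 Outline

Call a kernel **rich** if, for every nondegenerate interval $J\subseteq T$, the functions $\{H(t,\cdot):t\in J\}$ span an infinite-dimensional space. The argument has two steps.

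**Step 1:** Any given number of queries is defeated by every kernel sufficiently close to a rich kernel.

**Step 2:** Unless $\phi$ is quadratic or entropic, $H_q$ is rich for some $q\in[0,1)$.

Step 1 has to tolerate perturbations because Step 2 may produce $q=0$, which is not a valid column weight.

### 4.2 An Adversary

Distances in $\mathbb R^m$ refer to the norm $\|f\|=\frac1m\sum_u|f_u|$. The following lemma moves the root without changing the answers already given.

**Lemma 4** *Let $W\subseteq\mathbb R^m$ be a subspace containing $\mathbf 1$. Let $p$ be a probability vector with root $t$, let $\operatorname{dist}(h_t,W)\ge\eta>0$, and let $0<\sigma\le1$. If $\|h_s-h_t\|_\infty\le\sigma\eta/2$, then there is a vector $p'$ with*
$$p'-p\perp W,\qquad \|p'-p\|_\infty\le\sigma/m,\qquad\langle p',h_s\rangle=0.$$

PROOF. By duality, there is $e\perp W$ with $\|e\|_\infty\le1/m$ and $\langle e,h_t\rangle\ge\eta$. Then $\langle e,h_s\rangle\ge\eta/2$ and $|\langle p,h_s\rangle|\le\sigma\eta/2$. Take $p'=p-e\,\langle p,h_s\rangle/\langle e,h_s\rangle$. □

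**Lemma 5** *Let $H$ be rich. For every $D$ there are $m$ and $\epsilon>0$ with the following property. For every kernel within uniform distance $\epsilon$ of $H$, the standard problem of size $m$ defeats $D$ queries.*

PROOF. Throughout, $h_t$ refers to the perturbed kernel. Let $t_0$ be the midpoint of $T$. For small $\epsilon$, the entries of $h_{t_0}$ lie in $[\eta_0,M]$ on one half of the rows and in $[-M,-\eta_0]$ on the other, where $\eta_0,M>0$ depend only on $H$. Hence $\operatorname{dist}(h_{t_0},\mathbb R\mathbf 1)\ge\eta_0$. Also, some probability vector $p^0$, constant on each half, has root $t_0$ and entries at least $\beta/m$, where $\beta\in(0,1]$ depends only on $H$. Put $\sigma=\beta/(D+2)$.

We choose scales recursively for $j=0,\dots,D$, using only $H$. Given $\eta_j$, choose $\delta_j>0$ such that

$$|H(s,r)-H(t,r)|\le\sigma\eta_j/4\quad\text{whenever }|s-t|\le\delta_j.$$

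Cut $T$ into finitely many level-$j$ pieces of length at most $\delta_j$. By richness, each piece contains points $s_0,\dots,s_{D+2}$ for which the $D+2$ functions $f_i=H(s_i,\cdot)-H(s_0,\cdot)$, $i\ge 1$, are linearly independent. Choose $\eta_{j+1}>0$ so that, in every piece, the mean of $|\sum c_if_i|$ over $R$ is at least $3\eta_{j+1}\sum|c_i|$.

Only finitely many functions have been selected. We can therefore take $m$ large and $\epsilon$ small so that, at every level and in every piece, $2\epsilon\le\sigma\eta_j/4$ and

$$\Bigl\|\sum_{i\ge1} c_i(h_{s_i}-h_{s_0})\Bigr\|\ge2\eta_{j+1}\sum_{i\ge1}|c_i|. \tag{4.4}$$

Consequently, for any subspace $W$ with $\dim W\le D+1$, each level-$j$ piece contains a point $s_i$ with $\operatorname{dist}(h_{s_i},W)\ge\eta_{j+1}$. Otherwise, each of the $D+2$ differences would be at distance less than $2\eta_{j+1}$ from a vector of $W$, and a linear dependence among those vectors would contradict (4.4).

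Now fix a strategy, and let $W_j$ be spanned by $\mathbf 1$ and its first $j$ queries. We maintain a vector $p^j$ that agrees with the first $j$ answers and has a root $t_j$ with $\operatorname{dist}(h_{t_j},W_j)\ge\eta_j$.

The answers so far determine the next query, and hence $W_{j+1}$. In the level-$j$ piece containing $t_j$, pick $t_{j+1}$ with $\operatorname{dist}(h_{t_{j+1}},W_{j+1})\ge\eta_{j+1}$. Lemma 4, applied to $W_j$, gives $p^{j+1}$ with root $t_{j+1}$ and the same first $j$ answers. Answer the new query according to $p^{j+1}$.

After $D$ queries, apply Lemma 4 once more to obtain a second vector with the same answers and a different root. At most $D+1$ moves of size $\sigma/m$ were made, so all the vectors are positive. □

### 4.3 Rich Kernels

An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. We distinguish two cases according to whether $g$ is one. The first uses the classical argument for the Levi-Civita functional equation [9].

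**Lemma 6** *If $g$ is not an exponential polynomial, then $H_0$ is rich for suitable $T$ and $R$.*

PROOF. If $g$ agreed with an exponential polynomial near every point, the identity theorem would make it one globally. So there is a point $a_0$ near which it agrees with none. Take $\phi'(R)=[a_0-2\tau,a_0+2\tau]$ with $\tau$ small. In the variable $a=\phi'(r)$, we have $H_0=g(a+t)$.

If $H_0$ is not rich, then

$$g(a+t)=\sum_{i=1}^n c_i(t)e_i(a)\qquad(a\in\phi'(R),\ t\in J)$$

for some open interval $J\subset T$ and linearly independent continuous functions $e_i$. Integrate against smooth compactly supported functions dual to the $e_i$. This expresses each $c_i$ as a convolution of $g$ with a smooth function, so each $c_i$ is smooth. Hence $g$ is smooth on $\phi'(R)+J$.

Differentiating in $t$ at some $t_1\in J$ puts the $n+1$ functions $g^{(j)}(\cdot+t_1)$, $0\le j\le n$, in the span of the $e_i$. They are therefore dependent, and $g$ is an exponential polynomial on $\phi'(R)+t_1$. This interval is a neighborhood of $a_0$, a contradiction. □

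The remaining links include $g(a)=a^2$ and $g(a)=\sinh a$. For these, $H_0$ has finite rank, and the obstruction comes from complex zeros.

**Lemma 7** *If $g$ is an exponential polynomial and $\phi$ is neither quadratic nor entropic, then $H_q$ is rich for some $q\in(0,1)$ and suitable $T$ and $R$.*

PROOF. The function $w=g'$ extends to an entire function. Choose $T$ and $R$ so that $w>0$ at all real arguments occurring in (3.3). Then $H_q$ is real-analytic.

There is $t_0\in T$ for which the meromorphic function $Q(z)=w(z+t_0)/w(z)$ is nonconstant. Otherwise, differentiating at $t_0=0$ would show that $w'/w$ is constant, and $\phi$ would be quadratic or entropic.

By Picard's theorem, $Q$ omits at most two values. It has countably many critical values, and it takes countably many values at the zeros of $w$. We can thus choose $q\in(0,1)$ and $z_*\in\mathbb C$ with

$$Q(z_*)=-\frac{1-q}q,\qquad Q'(z_*)\ne0,\qquad w(z_*)\ne0.$$

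Then $w(z_*+t_0)\neq0$, and $A_{t_0}'=w\cdot(1-q+qQ)$ has a simple zero at $z_*$.

Differentiation in $t$ at fixed $r=A_t(a)$ is the operator

$$\mathcal D=\partial_t-\frac{q\,w(a+t)}{A_t'(a)}\,\partial_a.$$

By induction, $\mathcal D^jg(a+t)=P_j(t,a)/A_t'(a)^{2j-1}$ with $P_j$ entire. Here $P_1=(1-q)w(a)w(a+t)$, and

$$P_{j+1}=(2j-1)\,q\,w(a+t)\,A_t''(a)\,P_j\qquad\text{wherever }A_t'(a)=0.$$

Hence $P_j(t_0,z_*)\ne0$ for all $j\ge1$. As a function of $a$, the derivative $\partial_t^jH_q(t_0,\cdot)$ therefore continues to a meromorphic function with a pole of order exactly $2j-1$ at $z_*$. These derivatives are linearly independent on $R$.

Suppose that $H_q(t,\cdot)$ lay in a finite-dimensional space $F$ for all $t$ in some interval. Any finite combination of point evaluations that annihilates $F$ would annihilate $H_q(t,\cdot)$ for all $t\in T$, by analyticity. All the derivatives above would then lie in $F$, which is impossible. □

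### 4.4 Main Results for Matrices

**Theorem 1** *For every $\phi$ and every constraint set $\mathcal C$, the following are equivalent:*

1. *$\hat Z$ has a closed form.*
2. *The loss $E[d_\phi(Z,\hat Z)]$ has a closed form.*
3. *$\mathcal C$ has one maximal member, or $\phi$ is quadratic or entropic.*

PROOF. By Lemma 2, statement 3 implies the other two. Suppose that it fails, and order the maximal members $C_1,C_2,\dots$ as in that lemma. Make $\hat U$ constant if the row part of $C_1$ is $\hat U$, and put $\hat U=U$ otherwise. Make $\hat V$ constant if the column part of $C_2$ is $\hat V$, and put $\hat V=V$ otherwise. For this co-clustering, $C_1$ is equivalent to $\{V\}$ and every other maximal member is equivalent to $\{U\}$.

By Lemmas 6 and 7, $H_{q_*}$ is rich for some $q_*\in[0,1)$. Given $L$, apply Lemma 5 with $D=2L$, and choose a rational $q\in(0,1)$ such that $H_q$ is within $\epsilon$ of $H_{q_*}$. The standard problem for $H_q$ corresponds to a matrix whose rows are rows of $Y^{t_-}$ and $Y^{t_+}$, so its entries lie in $S$. Lemma 3 excludes formulas of cost $L$ for both $\hat Z$ and the loss. □

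Of the four schemes studied in [1], the block average scheme $\mathcal C_2$ thus has a closed form for every divergence. The schemes $\mathcal C_1,\mathcal C_3,\mathcal C_4$ have one only for the two divergences tabulated there. For continuous formulas, the conclusion does not depend on nonuniform weights.

**Corollary 1** *Suppose that statement 3 fails. Consider a single formula whose entrywise functions are continuous at the arguments they receive on regular instances. It cannot give $\hat Z$, or the loss, on all regular instances with uniform measure.*

PROOF. Rational weights are simulated by duplicating rows and columns within their clusters. The formula would therefore be correct on the instances of the preceding proof for all positive rational $p$. Both its value and the root are continuous in $p$, so it would be correct for all positive $p$, a contradiction. □

For analytic links, we can determine the number of queries exactly. Note that $m-1$ queries always suffice, since they reveal $p$. For a quadratic or entropic $\phi$, the two column means suffice.

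**Theorem 2** *Let $g$ be real-analytic with $g'>0$, and let $\phi$ be neither quadratic nor entropic. For every $m\ge2$, there are an $m\times2$ matrix and column weights for which determining $\hat Z$, or the loss, under row and column constraints requires $m-1$ queries.*

PROOF. Linear independence survives small perturbations. So Lemmas 6 and 7 give $q\in(0,1)$ for which the differences $H_q(t,\cdot)-H_q(s,\cdot)$ span a space of dimension at least $m$. Choose $r_1,\dots,r_m$ at which their restrictions span $\mathbb R^m$. Put $y_u=H_q(t_\pm,r_u)$, using both signs. By analyticity, $\{h_t:t\in J\}$ spans $\mathbb R^m$ for every nondegenerate interval $J\subseteq T$.

Start from a positive $p$ with root $0$. The vector $h_0$ has entries of both signs, so $h_0\notin W_0=\mathbb R\mathbf 1$. As long as $j+1\le m-2$, the space $W_{j+1}$ is proper, and there are points $t_{j+1}$ arbitrarily near $t_j$ with $h_{t_{j+1}}\notin W_{j+1}$. The adversary of Lemma 5, with sufficiently small moves, therefore defeats $m-2$ queries. The proof of Lemma 3 completes the argument. □

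### 4.5 Multi-way Arrays

Now let $Z$ have independent indices $U_1,\dots,U_k$, let $\mathcal C$ be a nonempty family of sets of axes, and let formulas condition on any set of axes. Lemma 1 is unchanged.

The family $\mathcal C$ is *decomposable* if its maximal members can be ordered so that each $B_i=C_i\cap(C_1\cup\dots\cup C_{i-1})$, $i\ge2$, lies in an earlier member. Form a graph on the axes occurring in $\mathcal C$ by joining two axes when some member contains both. By [2], $\mathcal C$ is decomposable if and only if this graph has no chordless cycle of length at least four and each of its cliques lies in a member.

**Theorem 3** *For arrays, $\hat Z$ has a closed form if and only if (i) $\mathcal C$ has one maximal member, or (ii) $\phi$ is quadratic, or (iii) $\phi$ is entropic and $\mathcal C$ is decomposable. The same holds for the loss.*

PROOF. The formulas of Lemma 2 prove sufficiency. For necessity, we may delete axes by giving them size one.

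*Suppose that $\phi$ is neither quadratic nor entropic and that (i) fails.* Keep a minimal set $K\subseteq\bigcup\mathcal C$ that lies in no member. Then $|K|\ge2$, and the constraints amount to the proper subsets of $K$. Take the matrix from Theorem 1, with $q=a/n$. Let one axis of $K$ be $U$, and let the others be uniform on $\mathbb Z/n\mathbb Z$. Put $V=2$ if their sum lies in a fixed set of $a$ residues, and $V=1$ otherwise. Consider the array $Z(U,V)$.

For functions of $(U,V)$, conditioning on a set of axes reveals $U$ exactly when the set contains the first axis. It reveals $V$ when the set contains all the other axes, and otherwise reveals nothing about $V$. So every formula on this array collapses to a matrix formula of the same cost. By Lemma 1, the MBI solution and the loss are those of the matrix. No closed form exists.

*Suppose that $\phi$ is entropic and $\mathcal C$ is not decomposable.* We may take $\phi=z\log z$. We first treat a cycle $U,x_0,\dots,x_\ell$, with $\ell\ge1$, whose constraints are its edges. Let the $x_i$ be uniform signs. For $t>0$ and $|r|<1$, define the slice

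$$Y^t_r(x)\propto\exp\Bigl(t\sum_{i=1}^\ell x_{i-1}x_i+b\,(x_0+x_\ell)\Bigr),$$

where the normalization and $b$ are chosen so that $E[Y^t_r]=1$ and $E[Y_r^tx_0]=E[Y_r^tx_\ell]=r$.

Write $\theta=\tanh t$ and $\kappa=E[Y_r^tx_0x_\ell]$. Under the density $Y_r^t$, the pair $(x_0,x_\ell)$ has odds ratio $\omega=\bigl((1+\theta^\ell)/(1-\theta^\ell)\bigr)^2$. Thus $(1+\kappa)^2-4r^2=\omega(1-\kappa)^2$, and

$$\kappa=\frac{\omega+1-2\sqrt{\omega-(\omega-1)r^2}}{\omega-1}. \tag{4.5}$$

Given the endpoints, the products $x_{i-1}x_i$ are distributed as independent signs of mean $\theta$, conditioned to have product $x_0x_\ell$. So for every $i$,

$$H(t,r):=E[Y^t_rx_{i-1}x_i]=\frac{1+\kappa}2\,\frac{\theta+\theta^{\ell-1}}{1+\theta^\ell}+\frac{1-\kappa}2\,\frac{\theta-\theta^{\ell-1}}{1-\theta^\ell}.$$

This function is strictly increasing in $t$, since for $s\ne t$,

$$0<E[(Y^t_r-Y^s_r)(\log Y^t_r-\log Y^s_r)]=\ell\,(t-s)\bigl(H(t,r)-H(s,r)\bigr).$$

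The coefficient of $\kappa$ in $H$ is $\theta^{\ell-1}(1-\theta^2)/(1-\theta^{2\ell})\neq0$. For distinct $t$, the square roots in (4.5) have distinct branch points, so they are linearly independent modulo constants. Hence $H$ is rich on every rectangle.

Turn each row $u$ of the standard problem into two slices, with parameters $r_u$ and $-r_u$ and with that row's value $t_\pm$. Give each slice weight $p_u/2$. The array of slices $Y^t_{\pm r_u}$ is additive, and it matches the data on $(U,x_0)$ and $(U,x_\ell)$. By sign symmetry, its conditional mean given $(x_{i-1},x_i)$ is

$$1+x_{i-1}x_i\sum_up_uH(t,r_u).$$

It is therefore $\hat Z$ exactly when $t$ is the root. Each expectation costs at most $2^k$ queries, so Lemma 5 and the proof of Lemma 3 exclude a closed form. If $S$ is smaller than $(0,\infty)$, take $T$ and $R$ near zero and multiply all slices by a fixed point of $S$.

This covers chordless cycles. In the remaining case, some minimal clique $K$ lies in no member. Then $|K|\ge3$, and the constraints on $K$ are its proper subsets. Use the construction for $\ell=1$, with $x_1$ the product of $|K|-2$ uniform signs. For functions of $(U,x_0,x_1)$, conditioning on all axes but one is the same as conditioning on an edge of the triangle, and every edge arises in this way. The same argument applies. □

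## 5. CASE STUDIES

We now determine the cost of approximation in Examples 3 and 4. In this section, $c$ and $M$ denote positive constants that may change from line to line.

Both kernels involve a square root with a moving branch point. We first show that combinations with separated branch points cannot nearly cancel. Fix a nondegenerate compact interval $X\subset[4,\infty)$. For a finitely supported signed measure $\mu$ on $[-1,1]$, let

$$f_\mu(x)=\int\sqrt{x+s}\,d\mu(s).$$

Let $|f|_*$ be the least mean absolute deviation of $f$ from a constant on $X$.

**Lemma 8** *If $\mu\ne0$, then $|f_\mu|_*>0$. Moreover, there is $\Lambda\ge1$ with the following property. If $\mu$ and $\mu'$ have at most $n$ atoms each and are supported in intervals at distance at least $\Delta\in(0,\frac12]$, then*
$$|f_\mu+f_{\mu'}|_*\ge\Delta^{\Lambda n}\bigl(|f_\mu|_*+|f_{\mu'}|_*\bigr).$$

PROOF. Put $G_\mu(z)=\int d\mu(s)/(z-s)$ and $N(\mu)=\max_{|z|=2}|G_\mu|$, and let $\mu_j=\int s^j\,d\mu$. We first show that

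$$M^{-n}N(\mu)\le|f_\mu|_*\le MN(\mu). \tag{5.6}$$

Cauchy's estimate gives $|\mu_j|\le2^{j+1}N(\mu)$. Conversely, write $G_\mu=P/Q$, where $Q$ is monic with the atoms as its roots. The polynomial $P$ is the polynomial part of $Q\sum_j\mu_jz^{-j-1}$, so its coefficients have size at most $2^n\max_{j<n}|\mu_j|$. Since $|Q|\ge1$ on $|z|=2$, we get $N(\mu)\le4^n\max_{j<n}|\mu_j|$.

With $\xi=x^{-1/2}$ and a constant $b$,

$$F(\xi):=\xi\,(f_\mu(x)-b)=-b\xi+\sum_{j\ge0}\binom{1/2}{j}\mu_j\xi^{2j}.$$

Taking $b=0$ shows that $\sup_X|f_\mu|\le MN(\mu)$, which gives the upper bound in (5.6). Now let $b$ attain $|f_\mu|_*$. Then $|b|\le\sup_X|f_\mu|$, so $|F|\le MN(\mu)$ on $|\xi|\le2/3$. Since $|\binom{1/2}j|\ge4^{-j}$, Cauchy's estimate also gives $\max_{|\xi|\le1/2}|F|\ge64^{-n}N(\mu)$.

Let $\Xi$ be the image of $X$ under $x\mapsto x^{-1/2}$. The two-constants theorem [12] provides $\vartheta\in(0,1)$, depending only on $\Xi$, such that

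$$\max_{|\xi|\le1/2}|F|\le\bigl(\max_\Xi|F|\bigr)^\vartheta\bigl(\max_{|\xi|\le2/3}|F|\bigr)^{1-\vartheta}.$$

Hence $\max_\Xi|F|\ge M^{-n}N(\mu)$. As $F$ is $MN(\mu)$-Lipschitz on $\Xi$, a bound of the same form holds for $\int_\Xi|F|$. This proves (5.6) and the first claim.

Next write $G_{\mu+\mu'}=P/Q$ in the same way, with $\deg Q\le2n$. By the maximum principle, $|P|\le3^{2n}N(\mu+\mu')$ on $|z|\le2$. Consider the contour at distance $\Delta/2$ from the interval supporting $\mu$. On it, $|Q|\ge(\Delta/2)^{2n}$. For $|\zeta|=2$,

$$G_\mu(\zeta)=\frac1{2\pi i}\oint\frac{G_{\mu+\mu'}(z)}{\zeta-z}\,dz.$$

Thus $N(\mu)\le M(6/\Delta)^{2n}N(\mu+\mu')$, and likewise for $\mu'$. Combining these bounds with (5.6) proves the lemma. □

**Theorem 4** *Let $d_\phi$ be Itakura-Saito distance or logistic loss, and let $K\subset S$ be a nondegenerate compact interval. Consider row and column constraints on $m\times2$ matrices with entries in $K$, equal column weights and arbitrary positive row weights. The least formula cost that approximates every entry of $\hat Z$ within $\varepsilon$, for all $m$, is $\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

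PROOF. *Upper bound.* For these divergences, $H=H_{1/2}$ is defined and smooth on $\mathbb R\times S$, with $\partial_tH>0$. The root lies between the least and the greatest of the numbers $\phi'(z_{u2})-\phi'(z_{u1})$, and hence in a fixed compact interval. Near that interval, the left side of (2.1) has first derivative at least $c$ and second derivative of size at most $M$, uniformly in the instance.

A constant number of bisections followed by $O(\log\log(1/\varepsilon))$ Newton steps therefore suffices. To write this as a formula, let each column solve $E[H(t,E[Z|U])-Z\,|\,V]=0$ for its own $t$. This is valid by the symmetry between the columns, and each step costs at most two expectations.

*Lower bound.* Fix a small interval $R$ in the interior of $K$, avoiding $1/2$. Use the data rows $(r,r)$ and $(r-b,r+b)$, where $b>0$ is fixed and small enough to keep the entries in $K$. Choose $t_0>0$ so small that $0<H(t_0,r)-r<b$ on $R$. As in Lemma 5, some weight vector with entries at least $\beta/m$ has root $t_0$.

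Let $W_0$ consist of the vectors that are constant on each of the two types of rows. By Examples 3 and 4, a small interval around $t_0$ has a bi-Lipschitz parametrization by $s\in[-1,1]$, with $s=0$ at $t_0$, such that

$$h_s\equiv\lambda\sqrt{x+s}\pmod{W_0}.$$

Here $\lambda\ne0$ is a constant, and $x=x(r)$ ranges over an interval $X\subset[4,\infty)$. We take the rows equally spaced in $x$.

Fix a number $D$ of queries. Put $\sigma=\beta/(D+2)$ and $\Lambda'=\Lambda+2$. For a small constant $c_0\le1$, define

$$\pi_j=\prod_{i<j}\Delta_i^{\Lambda'2^{j-1-i}},\qquad\delta_j=c_0\sigma\pi_j,\qquad\Delta_j=\frac{\delta_j}{2D+4}.$$

Build a tree of intervals of depth $D$, starting from $J_0=[0,\delta_0]$. Each interval at depth $j<D$ contains $D+2$ children of length $\delta_{j+1}$, separated by gaps of at least $\Delta_j$. They fit because $\delta_{j+1}\le\Delta_j$. Let $\Sigma$ be the finite set of all endpoints.

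Take $m$ so large that $\operatorname{dist}(f_\mu,W_0)$ is within a factor 2 of $|f_\mu|_*$ for all $\mu$ supported on $\Sigma$. Lemma 8 then holds for $\operatorname{dist}(\cdot,W_0)$, with $\Lambda'$ in place of $\Lambda$.

Let $W_j$ be spanned by $W_0$ and the first $j$ queries. The adversary descends the tree through intervals $J_j$. Define

$$\alpha_j(i)=\inf\frac{\operatorname{dist}(f_\mu,W_j)}{\operatorname{dist}(f_\mu,W_0)},$$

where the infimum is over nonzero $\mu$ with at most $2^i$ atoms, all in $\Sigma\cap J_j$. Then $\alpha_0(i)=1$. We claim that, once query $j+1$ is known, some child $J_{j+1}$ satisfies

$$\alpha_{j+1}(i)\ge\Delta_j^{\Lambda'2^i}\alpha_j(i+1)\qquad(0\le i\le D). \tag{5.7}$$

Suppose that two children fail for the same $i$, with witnesses $f,f'$ normalized to have distance 1 from $W_0$. Since $\dim(W_{j+1}/W_j)\le1$, some combination $af+a'f'$ with $|a|+|a'|=1$ has distance from $W_j$ less than the right side of (5.7). By Lemma 8, its distance from $W_0$ is at least $\Delta_j^{\Lambda'2^i}$. This contradicts the definition of $\alpha_j(i+1)$. So each of the $D+1$ values of $i$ excludes at most one child, and the claim follows.

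Iterating (5.7) gives $\alpha_j(0)\ge\pi_j$. Hence $\operatorname{dist}(h_s,W_j)\ge c\pi_j$ at the left endpoint $s$ of $J_j$. The map $s\mapsto h_s$ is Lipschitz in the maximum norm, uniformly in $m$. So for small $c_0$, Lemma 4 can move the root from that endpoint to any point of $J_j$ without changing the first $j$ answers. The adversary moves it to the left endpoint of $J_{j+1}$ and then answers. Positivity is preserved as before.

After $D$ queries, both endpoints of $J_D$ are consistent with all the answers. Their MBI matrices differ by at least $c\delta_D$ in some entry. Finally,

$$\log\frac1{\pi_{j+1}}=(\Lambda'+2)\log\frac1{\pi_j}+O(\log(D+2)),$$

so $\delta_D\ge\exp(-M^{D+1})$. A formula of cost $L$ is simulated by $D=2L$ queries, so accuracy $\varepsilon$ requires $L=\Omega(\log\log(1/\varepsilon))$. □

## 6. RELATED WORK

Our results touch three areas: characterizations of divergences, explicit estimation in contingency tables, and information-based complexity.

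Csiszár [5] singled out least squares and I-divergence by axioms for linear inverse problems, including consistency with sums or products of marginals. Chang et al. [4] showed that, in a family of generalized linear models with sufficient row and column sums, the equations of iterative proportional fitting describe the maximum likelihood estimate only for a scaled Poisson link. These results prescribe the shape of the answer in advance. Theorem 1 excludes every bounded nesting of expectations and entrywise functions, including unexpected ones like Example 2. On the positive side, Brouste et al. [3] give closed-form estimates for generalized linear models with categorical covariates. Lyu and Mukherjee [10] study the matrix with prescribed margins for general exponential families, together with its iterative computation.

For I-divergence, formula (3.2) and the role of decomposability are classical [8]. Geiger, Meek and Sturmfels [6] characterized decomposable graphical models by the rationality of their maximum likelihood estimates. Their algebraic obstruction applies at a fixed table size, but does not exclude formulas that use special functions. Theorem 3 concerns formulas of bounded cost as the table grows. It allows arbitrary functions and covers all scalar Bregman divergences. Formulas in our sense also include networks of exchangeable layers with mean pooling [7]. By Corollary 1, no fixed network of this kind with continuous activations computes $\hat Z$ exactly at all sizes, outside the cases listed in Theorem 1.

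The idea of answering adaptive linear queries while keeping two inputs indistinguishable comes from the theory of resisting oracles and information-based complexity [11, 13]. Lemma 6 is a local version of the theorem of Levi-Civita [9]. The ingredients specific to our problem are the reduction to two columns, the perturbation-stable adversary, the pole argument of Lemma 7, and the quantitative adversary of Section 5.

## 7. DISCUSSION

We have obtained three kinds of results. First, the closed forms known for Bregman co-clustering are the only ones, even if only the objective value is wanted. Second, for arrays, the divergences fall into three classes. Quadratic ones admit closed forms for all constraint sets, entropic ones for the decomposable sets, and all others only for a single conditional expectation. Third, the obstruction is quantitative. For analytic links, an exact answer can need $m-1$ queries. For Itakura-Saito distance and logistic loss, Newton's method has the optimal order of cost on two equally weighted columns.

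These bounds count expectations, and they do not rule out fast iterative solvers. The upper bound in Theorem 4 is proved only for two columns, and we do not know the optimal dependence on $\varepsilon$ when both dimensions grow. The classification for matrices with vector-valued entries also remains open.
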